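\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Short Proof of Viswanath's Rounding Error Bound for Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viswanath (arXiv:1511.00137) bounded the rounding error in a finite difference approximation to the $m$-th derivative, assuming the standard model of floating point arithmetic and weights computed by the method of partial products. We prove the same bound, with the same constant, by examining a single run of the algorithm in which all data are nonnegative and all rounding errors are equal. At the endpoint $1$ of the Chebyshev grid with $n+1$ points, a classical sign argument shows that the sum in the bound is exactly $T_n^{(m)}(1)$, where $T_n$ is the Chebyshev polynomial. This gives the asymptotics for every fixed $m$ and restores a factor $m!$ missing from those given by Viswanath for $m\le4$.
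\end{abstract}

\section{Introduction}

Given grid points $x_0,\ldots,x_n$, the derivative $f^{(m)}(\zeta)$ can be approximated by differentiating the polynomial interpolant of $f$. The result is a finite difference formula $\sum_{k=0}^n w_{k,m}f(x_k)$. For the Chebyshev grid $x_j=\cos(j\pi/n)$ and $\zeta=1$, some weights are of order $n^{2m}$, so rounding errors are strongly amplified. The mapping of Kosloff and Tal-Ezer \cite{KT} reduces this amplification, as studied by Don and Solomonoff \cite{DonS}.

In his study of the parameter of that mapping, Viswanath \cite[Theorem 6]{V} proved a rounding error bound for arbitrary grids. It covers both the computation of the weights, by the method of partial products of Sadiq and Viswanath \cite{SV}, and the evaluation of the formula. The bound is
\begin{equation}\label{eq:UR}
U_{\mathcal R}=\gamma_{6n-m+4}\,|f|\sum_{k=0}^n A_k,
\qquad
A_k=m!\,|w_k|\,S_{n-m}\bigl(|\zeta-x_j|:j\ne k\bigr).
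\end{equation}
Here $|f|=\max_j|f(x_j)|$, $w_k=1/\prod_{j\ne k}(x_k-x_j)$, and $S_r$ is the elementary symmetric function of degree $r$. The unit roundoff is $u$, and $\gamma_N=Nu/(1-Nu)$ is defined when $Nu<1$.

The proof in \cite{V}, the only one we know of, follows each monomial of $S_{n-m}$ through the algorithm in a chain of five lemmas. The chain begins with an induction, which checks a proposed solution of a two-index recurrence for the number of roundings. We avoid both the recurrence and the representations of intermediate quantities. The error is at most that of an artificial run in which the data are replaced by their absolute values and every rounding multiplies by $\rho=1/(1-u)$. In that run, the \emph{rounded} multiplication of a polynomial by $t+y$ is the \emph{exact} multiplication by $\rho t+\rho^3y$. The bound is then read off from a product of linear factors.

Comparison with a computation on absolute values is a familiar device. It appears in the analysis of Horner's rule \cite[Chapter 5]{H02} and in the floating point filters of Burnikel, Funke, and Seel \cite{BFS}, where it is accompanied by a recursively computed count of roundings. Rehman and Ipsen \cite{RI} analyzed rounding errors in the recurrence for symmetric functions, and Mezzarobba \cite{M} treats rounding errors in linear recurrences by generating series and majorants. The use of $(1-u)^{-N}-1$ in place of $\gamma_N$ is advocated by Carson, Ma, and Shao \cite{CMS}. What we add is the observation that, for partial products, the majorizing run is itself an exact polynomial multiplication.

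Viswanath \cite[Theorem 7]{V} also derived asymptotics of (\ref{eq:UR}) for the Chebyshev grid with $\zeta=1$ and $m=1,2,3,4$, using power sums, the Newton identities, and values of the zeta function. We instead apply the finite difference formula to $T_n$, which gives $\sum_kA_k=T_n^{(m)}(1)$ for $0\le m\le n$. The underlying identity $\sum_k|w_{k,m}|=T_n^{(m)}(1)$ is classical. It belongs to the theory of Markov's inequality and of stable numerical differentiation; see Duffin and Schaeffer \cite{DuS} and Rivlin \cite{R}.

Section 2 proves the bound and its asymptotics, using no result from \cite{V}. Section 3, which those proofs do not need, shows that the numbers $T_n^{(m)}(1)$ also give the coefficients in the discretization error at the endpoint. The choice of the mapping parameter in \cite{V} rests partly on heuristic estimates and experiments, and we make no claim about it.

\section{Rounding error analysis of partial products}

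We use the standard model \cite{H02}: each arithmetic operation returns its exact result times $1+\delta$, where $|\delta|\le u<1$. Overflow and underflow are thus excluded. As in \cite{V}, the real numbers $x_j$, $\zeta$, $f(x_j)$, and $m!$ are treated as exact inputs.

Put $\rho=1/(1-u)$. Both $1+\delta$ and $1/(1+\delta)$ have the form $1+\epsilon$ with $|\epsilon|\le\rho-1$. We call any number of this form a \emph{rounding factor}.

\subsection{The bound for arbitrary grids}

Let $n\ge1$ and $0\le m\le n$. Let $x_0,\ldots,x_n$ be distinct, in any order, and put $y_j=\zeta-x_j$. The $k$-th Lagrange cardinal function, evaluated at $\zeta+t$, is $w_k\prod_{j\ne k}(t+y_j)$. Writing $[t^m]$ for the coefficient of $t^m$, we therefore have
\begin{equation}\label{eq:weights}
w_{k,m}=m!\,w_k\,[t^m]\prod_{j\ne k}(t+y_j)=m!\,w_k\,S_{n-m}(y_j:j\ne k).
\end{equation}
The algorithm analyzed in \cite{V} computes $s=\sum_kw_{k,m}f(x_k)$ in five steps.
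\begin{enumerate}
\item Form each $w_k$ by $n$ subtractions, $n-1$ multiplications, and one division.
\item Form each $y_j$ by one subtraction. Starting from $L_{-1}=R_{n+1}=1$, build $L_k=\prod_{j\le k}(t+y_j)$ and $R_k=\prod_{j\ge k}(t+y_j)$ up to degree $m$, one factor at a time. The coefficients $b_i$ of $(t+y_j)\sum_ia_it^i$ are obtained from
\begin{equation}\label{eq:update}
b_i=a_{i-1}+y_ja_i,\qquad a_{-1}=0.
\end{equation}
\item Form $c_k=[t^m]L_{k-1}R_{k+1}$ as an inner product of length $m+1$.
\item Form $w_{k,m}=m!\,w_kc_k$ by two multiplications.
\item Form $s$ as an inner product of length $n+1$.
\end{enumerate}
The inner products may be summed in any order. An implementation that skips trivial operations, such as adding $0$, is covered by taking $\delta=0$ for them. Working with $x_j-\zeta$ instead of $y_j$, as \cite{V} does, changes only signs.

The following lemma reduces the analysis to a single run.

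\begin{lem}\label{lem:major}
Let $P(z,\epsilon)$ be a polynomial with nonnegative coefficients in two lists of variables. If $|\epsilon_i|\le\eta$ for all $i$, then
\[
|P(z,\epsilon)-P(z,0)|\le P(|z|,\eta)-P(|z|,0),
\]
where $|z|$ is taken entrywise and $P(|z|,\eta)$ has every $\epsilon_i$ set to $\eta$.
\end{lem}

\begin{proof}
The difference $P(z,\epsilon)-P(z,0)$ is the sum of those terms of $P$ that contain some $\epsilon_i$. Apply the triangle inequality to this sum.
\end{proof}

The last assertion of the next theorem is \cite[Theorem 6]{V}.

\begin{thm}\label{thm:main}
Let $\hat s$ be the value computed by steps 1--5 in the standard model, and let $N=6n-m+4$. Then
\[
|\hat s-s|\le(\rho^N-1)\sum_{k=0}^nA_k\,|f(x_k)|.
\]
In particular, if $Nu<1$, then $|\hat s-s|\le U_{\mathcal R}$.
\end{thm}

\begin{proof}
Let $z$ list the exact values of all the $w_k$, $y_j$, and $f(x_k)$. The computed $w_k$ is the exact one times $2n$ rounding factors, one for each operation in step 1 (as in \cite{H04}). The computed $y_j$ is the exact one times one rounding factor. All other operations are additions and multiplications. Give each rounding factor $1+\epsilon_i$ its own variable $\epsilon_i$, and regard the entries of $z$ as independent variables. Then $\hat s=P(z,\epsilon)$ and $s=P(z,0)$, where $P$ is a polynomial with nonnegative coefficients. By (\ref{eq:weights}), $P(|z|,0)=\sum_kA_k|f(x_k)|$. By Lemma \ref{lem:major}, it suffices to show that
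\begin{equation}\label{eq:goal}
P(|z|,\rho-1)\le\rho^NP(|z|,0).
\end{equation}

The left side is the output of the run with data $|z|$ in which every rounding factor equals $\rho$. In that run $y_j$ enters as $\rho|y_j|$, and (\ref{eq:update}) becomes
\[
b_i=\rho\bigl(a_{i-1}+\rho\cdot\rho|y_j|\,a_i\bigr)=\rho\,a_{i-1}+\rho^3|y_j|\,a_i.
\]
This is exact multiplication by $\rho t+\rho^3|y_j|$. So the inner product presented to step 3 has the exact value
\[
[t^m]\prod_{j\ne k}\bigl(\rho t+\rho^3|y_j|\bigr)=\rho^{m+3(n-m)}\,S_{n-m}(|y_j|:j\ne k).
\]
In an inner product of length $r$, each term undergoes one multiplication and at most $r-1$ additions. All terms here are nonnegative, so steps 3 and 5 enlarge the result by factors of at most $\rho^{m+1}$ and $\rho^{n+1}$. Steps 1 and 4 contribute $\rho^{2n}$ and $\rho^2$. The exponents add up to
\[
m+3(n-m)+(m+1)+(n+1)+2n+2=N,
\]
which proves (\ref{eq:goal}). Finally, Bernoulli's inequality $(1-u)^N\ge1-Nu$ gives $\rho^N-1\le\gamma_N$ when $Nu<1$.
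\end{proof}

\subsection{Asymptotics for the Chebyshev grid}

Define $T_n$ by $T_n(\cos\theta)=\cos n\theta$, and write $\tau_m=T_n^{(m)}(1)$. Since $\gamma_N$ requires $Nu<1$, asymptotics of $U_{\mathcal R}$ as $n\to\infty$ are to be understood as asymptotics of the sum $\sum_kA_k$, which does not involve $u$.

\begin{thm}\label{thm:cheb}
If $x_j=\cos(j\pi/n)$, $\zeta=1$, and $0\le m\le n$, then
\[
\sum_{k=0}^nA_k=\tau_m=\prod_{j=0}^{m-1}\frac{n^2-j^2}{2j+1}.
\]
Hence $U_{\mathcal R}=\gamma_{6n-m+4}\,|f|\,\tau_m$ whenever $U_{\mathcal R}$ is defined, and for fixed $m$ and $n\to\infty$,
\[
\tau_m\sim\frac{n^{2m}}{1\cdot3\cdots(2m-1)}.
\]
\end{thm}

\begin{proof}
Every $y_j=1-x_j$ is nonnegative, and $w_k$ has sign $(-1)^k$ because the grid is decreasing. So (\ref{eq:weights}) gives $A_k=(-1)^kw_{k,m}=w_{k,m}T_n(x_k)$. The finite difference formula is exact for polynomials of degree at most $n$, and therefore $\sum_kA_k=\tau_m$.

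Differentiating $(1-x^2)T_n''-xT_n'+n^2T_n=0$ a total of $j$ times and setting $x=1$ gives $(2j+1)\tau_{j+1}=(n^2-j^2)\tau_j$. Since $\tau_0=1$, the product formula follows.
\end{proof}

For $m=1,2,3,4$, the leading constants are $1$, $1/3$, $1/15$, and $1/105$. Those printed in \cite[Theorem 7]{V} are $0.9995\ldots$, $0.1665\ldots$, $0.01109\ldots$, and $0.00039\ldots$, so that statement needs a correction. The factor $m!$ in (\ref{eq:UR}) is dropped in \cite[(2.13)]{V}, and the decimals only approximate the series displayed beside them.

To compare the two statements, restore a missing $k^{-2}$ in the first of those series and use $\sum_{k\ge1}(\pi k)^{-2r}=\frac16,\frac1{90},\frac1{945},\frac1{9450}$ for $r=1,2,3,4$. The absolute values in the last two series may be removed, because $v^2-20v+120$ and $v^3-42v^2+840v-5040$ are positive for $v\ge\pi^2$. After division by $n^{2m}$, the four expressions in \cite{V} tend to
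\begin{align*}
\tfrac13+\tfrac46&=1, &
\tfrac1{630}+\tfrac2{15}\left(\tfrac16-\tfrac{20}{90}+\tfrac{120}{945}\right)&=\tfrac1{90},\\
\tfrac1{30}+\tfrac4{18}-\tfrac8{90}&=\tfrac16, &
\tfrac1{22680}+\tfrac2{315}\left(\tfrac16-\tfrac{42}{90}+\tfrac{840}{945}-\tfrac{5040}{9450}\right)&=\tfrac1{2520}.
\end{align*}
Multiplying $1,\frac16,\frac1{90},\frac1{2520}$ by $m!$ gives exactly the constants of Theorem \ref{thm:cheb}. The growth rate $n^{2m}$, which is what \cite{V} uses in discussing the mapping parameter, is unaffected.

\section{Discretization error at the endpoint}

The balance of errors in \cite{V} uses the fact that the factor $n^{2m}$ occurs in the discretization error as well. The numbers $\tau_m$ make this visible for all orders at once.

Keep the Chebyshev grid and $\zeta=1$. Let $1\le m\le n$, and let $f$ be infinitely differentiable on $[-1,1]$. The difference between $f$ and its interpolant is $q(x)\omega(x)$, where $q(x)$ is the divided difference $f[x_0,\ldots,x_n,x]$ and
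\[
\omega(x)=\prod_{j=0}^n(x-x_j)=\frac{(x^2-1)T_n'(x)}{n2^{n-1}}.
\]
The last equality holds because both sides are monic of degree $n+1$ and vanish on the grid. In the notation of \cite{V}, $D_{j+2}=q^{(j)}(1)/j!$. Leibniz's rule gives $\omega^{(r)}(1)=\bigl(2r\tau_r+r(r-1)\tau_{r-1}\bigr)/(n2^{n-1})$ for $r\ge1$. Applying the rule to $q\omega$, we obtain
\begin{equation}
f^{(m)}(1)-s=\frac1{n2^n}\sum_{r=1}^m\frac{m!}{(r-1)!}\bigl(4\tau_r+2(r-1)\tau_{r-1}\bigr)D_{m-r+2}.
\end{equation}
For $m\le4$, the leading terms of these coefficients are the ones listed in \cite[(3.3)]{V}. For every fixed $m$, the coefficient of $D_2$ is asymptotic to $4m\tau_m/(n2^n)$, and so it carries the same factor $\tau_m$ as $U_{\mathcal R}$. Whether the $D_2$ term dominates the others depends on $f$.

\end{document}
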